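# Lazy evaluation modulo one: a randomized algorithm for digits of integer matrix adjoints and powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an arbitrary $n\times n$ integer matrix, and let $\beta\approx\log n+\log\|A\|$. The adjoint $A^*$ and the power $A^n$ may have about $n^3\beta$ bits. We show that a slice of these bits can be obtained without computing the others. For a real polynomial $\Theta$ of degree less than $2n$, we give a Monte Carlo algorithm that computes $\Theta(A)$ modulo $1$, to within $2^{-b}$, in $\tilde O(n^\omega(\beta+b))$ bit operations, where $\omega$ is the exponent of matrix multiplication. At this cost we obtain $b$ consecutive binary digits of all the entries of $A^*$ or $A^n$, at any prescribed position, up to one unit in the last place. We also obtain approximations with normwise relative error $2^{-b}$, whatever the conditioning of $A$. The algorithm is a reversed block Krylov computation whose precision decreases as the block size grows.

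## 1. Introduction

When differentiating the determinant algorithm of Kaltofen (1992), Villard (2008) met an asymmetry between a program and its reverse. Run on a polynomial matrix $Z(z)$, the direct program gives the whole of $\det Z(z)$. The reversed one does not appear to give the whole adjoint $Z^*(z)$ at the same cost. Villard recovered the single value $Z^*(1)$ by a lazy evaluation, which keeps only the part of each intermediate polynomial that can still affect the result.

Over the integers, digits take the place of coefficients. We ask whether lazy evaluation survives this change: *can a prescribed digit of all the cofactors of $A$ be computed at the cost of one determinant?* The theorem of Baur and Strassen (1983) gives no answer. A coefficient of $\det Z(z)$ is a polynomial in the input and can be differentiated, whereas a digit of $\det A$ is not.

We give a positive answer, up to a carry and with a Monte Carlo algorithm, for the adjoint and for other polynomials in $A$. The digits of an integer matrix $B$ at positions $s,\dots,s+b-1$ are the leading digits of $2^{-s-b}B$ modulo $1$. We therefore study the evaluation of a real polynomial at $A$ modulo $1$. For degree less than $2n$ and absolute error $2^{-b}$, Theorem 6 gives the cost $\tilde O(n^\omega(\beta+b))$. The matrix may be singular, derogatory, or badly conditioned.

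Several related problems have been solved in matrix multiplication time. High-order lifting gives the determinant, and segments of the $p$-adic expansion of $A^{-1}$ (Storjohann, 2005). Birmpilis et al. (2023) compute an outer product formula for the fractional part of $A^{-1}$. Neither gives the leading digits of $A^*$. These can be obtained numerically (Demmel et al., 2007), or from the exact inversion algorithm of Storjohann (2015), which costs $\tilde O(n^3(\beta+\log\kappa))$. In both cases the cost depends on the condition number $\kappa$, and $\log\kappa$ may be of order $n\beta$. Cancellation is a similar obstacle for $A^n$.

To our knowledge, for leading or middle digits in the worst case, published methods work with $n^2$ numbers of about $n\beta$ bits. They cost at least $n^3\beta$, and $\tilde O(n^{\omega+1}\beta)$ with binary powering or Chinese remaindering. Our exponent $\omega$ cannot be lowered, since the low digits of $A^2$ already encode a matrix product.

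Our starting point is the division-free determinant algorithm of Villard (2026). It halves the size of a block projection while doubling the length of the projected sequence and the truncation order. A homotopy keeps all its Hankel matrices invertible. We must work with $A$ itself, so in Section 2 we review block Krylov spaces without any rank assumption. In Section 3 we write the reverse mode as a residue, and prove the two identities on which the method rests. Section 4 adapts Villard's forward flow to prime power moduli. The lazy reversed flow, which is our main contribution, is given in Section 5 and applied in Section 6.

Two other known ideas play a role. Computing with fractional parts is the basis of the digit extraction of Bailey et al. (1997) and, with decreasing precision, of the scaled remainder trees of Bernstein (2004). The fact that few invariant factors can be large is used for Smith forms by Eberly et al. (2000).

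**Cost functions.** We write $\|\cdot\|$ for the largest absolute value of an entry. For $n\ge2$ we let $\alpha=n\max(1,\|A\|)$ and $\beta=\lceil\log_2\alpha\rceil$. Thus $\|A^iYA^j\|\le\alpha^{i+j}\|Y\|$ for every $Y$, and the eigenvalues of $A$ have modulus at most $\alpha$. Costs are in bit operations, and $\tilde O$ hides powers of the logarithms of the size parameters.

We fix $\omega\ge2$ such that $n\times n$ matrices with $\ell$-bit entries are multiplied in $\tilde O(n^\omega\ell)$. Inverses, rank profiles and rank factorizations modulo a prime $p$ then cost $\tilde O(n^\omega\log p)$ (Ibarra et al., 1982). For $m\times m$ matrices of degree $O(d)$ over $\mathbb Z/q\mathbb Z$, a product costs $\tilde O(m^\omega d\log q)$ by Kronecker substitution. By Newton iteration, so does a left or right division by a monic matrix, that is, one with leading coefficient $I$. For scalar polynomial algorithms we refer to von zur Gathen and Gerhard (2013).

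## 2. Block Krylov spaces of an arbitrary matrix

Bordering $A$ with zeros, we assume until the end of Section 5 that $n$ is a power of two. For $n\times n$ matrices $U$ and $V$, let $U_m$ consist of the first $m$ rows $u_1,\dots,u_m$ of $U$, and $V_m$ of the first $m$ columns $v_1,\dots,v_m$ of $V$. With $d=\lfloor n/m\rfloor$ we define

$$
\mathcal K_m=\operatorname{span}\{A^jv_c:\ j\ge0,\ c\le m\},\qquad
\mathcal H_m=(U_mA^{i+j}V_m)_{0\le i,j\le d}.
$$

### 2.1. Generic projections

The facts in this subsection are essentially known (Kaltofen and Villard, 2004, Sec. 2), and we give a short derivation. Let the entries of $U$ and $V$ be indeterminates, and let $\nu_m$ be the dimension of $\mathcal K_m$ over $\mathsf F=\mathbb Q(U,V)$.

Let $\mathcal K'$ be spanned by the $m(d+1)>n$ vectors $A^jv_c$ with $j\le d$ and $c\le m$. These satisfy a relation $\sum_cg_c(A)v_c=0$, where the $g_c\in\mathsf F[x]$ have degree at most $d$ and some $g_{c_0}$ is nonzero. Differentiating with respect to the $l$th entry of $v_{c_0}$ gives

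$$
g_{c_0}(A)e_l=-\sum_c(\partial g_c)(A)v_c\in\mathcal K',\qquad 1\le l\le n.
$$

Hence $g_{c_0}(A)\mathsf F^n\subseteq\mathcal K'$. Dividing $x^k$ by $g_{c_0}$ shows that $A^kv_c\in\mathcal K'$ for all $k$, so $\mathcal K_m=\mathcal K'$. For $m<n$, the cyclic module $\mathcal K_{m+1}/\mathcal K_m$ is annihilated by $g_{c_0}$, and therefore has dimension at most $d$.

A matrix is similar to its transpose, so the dual of the module $\mathcal K_m$ is also generated by $m$ elements. Extend these linear forms, defined over $\mathbb Q(V)$, to the whole space, and substitute them for $u_1,\dots,u_m$. The infinite block Hankel matrix then has rank $\nu_m$, hence it has rank $\nu_m$ for indeterminate $U$. By symmetry this rank is also the dimension of the row Krylov space of $U_m$. Powers up to $d$ span the spaces on both sides, and we have proved the following.

**Lemma 1.** *For indeterminate $U$ and $V$, both the rank of $\mathcal H_m$ and the dimension of the row Krylov space of $U_m$ equal $\nu_m$. For $m<n$ we have $\nu_{m+1}-\nu_m\le\lfloor n/m\rfloor$.*

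Minors that vanish identically vanish under any specialization. Thus $\nu_m$ bounds the dimensions of both Krylov spaces for all projections over $\mathbb Q$ or $\mathbb F_p$.

### 2.2. Random projections and primes

We call $m=1,2,4,\dots,n/2$ the *levels*. Let $U,V$ have entries in $\{1,\dots,N\}$ and let $p$ be prime. The triple $(U,V,p)$ is *lucky* if, at each level $m$, the matrices $\mathcal H_m$ and $\mathcal H_{m+1}$ have ranks $\nu_m$ and $\nu_{m+1}$ modulo $p$.

For each of these at most $n$ matrices, choose a generically nonzero minor of maximal size. The product of the minors has degree at most $2n^2$ in $(U,V)$. Fix an integer $\gamma\ge1$ and take $N=4n^{\gamma+2}$. By the Schwartz–Zippel lemma, the product vanishes at uniformly chosen $U,V$ with probability at most $n^{-\gamma}/2$. Otherwise it is a nonzero integer with $O(n^3\beta)$ bits. A random prime below a suitable constant power of $n\beta$ divides it with probability at most $n^{-\gamma}/2$. We therefore obtain a lucky triple with probability at least $1-n^{-\gamma}$, with $\log p=O(\log(n\beta))$.

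Assume from now on that the triple is lucky, and take $\mathcal K_m$ over $\mathbb Q$. Let $K$ consist of the first $\nu_m$ columns of $[V_m,AV_m,\dots,A^dV_m]$ that are independent modulo $p$. If $A^jv_c$ depends on earlier columns then so does $A^{j+1}v_c$. Hence the columns of $K$ are the $A^jv_c$ with $j<\kappa_c$, for some integers $0\le\kappa_c\le d+1$. They form a basis of the Krylov space over both $\mathbb Q$ and $\mathbb F_p$.

In the same way we select rows $u_rA^i$, $i<\tilde\kappa_r$, that form a matrix $\tilde K$. Modulo $p$, the matrix $\mathcal H_m$ factors through the $\nu_m\times\nu_m$ matrix

$$
S=\tilde KK,
$$

so $S$ is invertible modulo $p$. The same construction applies with $m+1$ in place of $m$.

Finally let $f$ be the monic annihilator of $v_{m+1}$ in $\mathbb Q^n/\mathcal K_m$. Its degree is $\nu_{m+1}-\nu_m$. No vector of the quotient has an annihilator of larger degree, since together with $V_m$ it would generate a space of dimension greater than $\nu_{m+1}$. Thus $f$ is the minimum polynomial of the quotient.

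**Lemma 2.** *For a lucky triple, at each level $m$, the matrix $S$ is invertible modulo $p$, $\deg f\le d=n/m$, and the columns of $f(A)$ lie in $\mathcal K_m$.*

## 3. The reverse mode as a residue

We fix a level $m$. We work with Laurent series in $1/x$ over the ring $\mathbb Z_{(p)}$ of rationals with denominators prime to $p$. All the identities we obtain may thus be reduced modulo powers of $p$. We write $\operatorname{Res}$ for the coefficient of $x^{-1}$, and $\equiv$ for equality up to a polynomial matrix. Let

$$
R=(xI-A)^{-1}=\sum_{k\ge0}A^kx^{-k-1},\qquad G=U_mRV_m.
$$

For a polynomial matrix $P=\sum P_jx^j$ we have

$$
RP\equiv R\sum_jA^jP_j,\qquad PR\equiv\Big(\sum_jP_jA^j\Big)R. \tag{1}
$$

To an $m\times m$ polynomial matrix $W=\sum W_kx^k$ we associate

$$
\Phi(W)=\operatorname{Res}(RV_mWU_mR)=\sum_{i,j\ge0}A^iV_mW_{i+j+1}U_mA^j. \tag{2}
$$

This is the transposed gradient, with respect to $A$, of $\sum_k\operatorname{tr}(W_kU_mA^kV_m)$. For $m=1$, the last four steps of the adjoint algorithm of Villard (2008) evaluate $\Phi$. We use $W$ as a compact representation of $\Phi(W)$. Since the projections are nested, bordering $W$ with zeros to pass to a larger level does not change $\Phi(W)$.

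### 3.1. Reducing the degree of a representation

Let $\Psi$ be the $m\times\nu_m$ matrix with columns $x^je_c$, $j<\kappa_c$, ordered as in $K$. Let $\tilde\Psi$ have rows $x^ie_r^T$, $i<\tilde\kappa_r$, ordered as in $\tilde K$. Then

$$
RV_m\Psi\equiv RK,\qquad\tilde\Psi U_mR\equiv\tilde KR,\qquad\operatorname{Res}(\tilde\Psi G\Psi)=S. \tag{3}
$$

We define two monic matrices of degree $d+1$:

$$
M=x^{d+1}I-\Psi S^{-1}\tilde KA^{d+1}V_m,\qquad
\tilde M=x^{d+1}I-U_mA^{d+1}KS^{-1}\tilde\Psi. \tag{4}
$$

The matrix $KS^{-1}\tilde K$ fixes the vectors of both Krylov spaces. By (1) and (3), $RV_mM$ and $\tilde MU_mR$ are therefore polynomial. It follows that $\Phi(MQ\tilde M)=0$ for every polynomial matrix $Q$.

Given $W$, divide on the left, $W=MW'+W''$, and then on the right, $W'=Q\tilde M+W'''$. Both remainders have degree at most $d$. We call $MW'''+W''=W-MQ\tilde M$ the *two-sided remainder* of $W$.

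**Proposition 3.** *The two-sided remainder of $W$ has degree less than $2d+2$, and has the same image as $W$ under $\Phi$.*

### 3.2. Representing a polynomial in the matrix

When $A$ is derogatory, a polynomial in $A$ need not be in the image of $\Phi$. We show that all multiples of $f$ are. Let $\Delta=\operatorname{diag}(x^{\kappa_1},\dots,x^{\kappa_m})$, and define the constant matrix $E$ by $\Delta^{-1}\Psi=Ex^{-1}+O(x^{-2})$. We set

$$
D=\Delta-\Psi S^{-1}\tilde K\,[A^{\kappa_1}v_1,\dots,A^{\kappa_m}v_m],\qquad X=ES^{-1}\tilde\Psi. \tag{5}
$$

For $m=1$ and $\nu_1=n$, these are the two polynomials of the Hankel inversion formula in the appendix of Villard (2008).

As for $M$, the product $RV_mD$ is polynomial. Moreover $D=\Delta(I+O(x^{-1}))$. Hence $D$ is invertible as a Laurent series, and $\operatorname{Res}(D^{-1}\Psi)=E$. We first establish that

$$
XG\equiv D^{-1}. \tag{6}
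$$

Let $\Gamma=XG-D^{-1}$. By (3) we have $\operatorname{Res}(\Gamma\Psi)=0$, and $\Gamma D=XGD-I$ is polynomial. For a polynomial vector $w$, let $w'$ be the polynomial part of $D^{-1}w$. The polynomial vector $w-Dw'$ is of the form $\Delta\cdot O(x^{-1})$, so its $c$th entry has degree less than $\kappa_c$. Thus $w=Dw'+\Psi w''$ with $w''$ constant, and $\operatorname{Res}(\Gamma w)=0$. As this holds for every $w$, the matrix $\Gamma$ is polynomial, which is (6).

Now consider $T=(RV_mD)XU_mR$. It is a polynomial matrix times $R$, so by (1) there is a constant matrix $\Pi$ with $T\equiv\Pi R$. Using (6),

$$
\Pi RV_m\equiv TV_m=(RV_mD)XG\equiv(RV_mD)D^{-1}=RV_m.
$$

Comparing coefficients shows that $\Pi$ is the identity on $\mathcal K_m$. For a scalar polynomial $g$ we have $\Phi(gDX)=\operatorname{Res}(gT)=\Pi\,g(A)$. With Lemma 2 this gives our second identity.

**Proposition 4.** *If $g\in\mathbb Z_{(p)}[x]$ is a multiple of $f$, then $g(A)=\Phi(gDX)$.*

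## 4. The forward flow modulo prime powers

The matrices in (4) and (5) may have very large denominators. For a target precision $b\ge1$, we only need them modulo

$$
q_m=\text{the least power of }p\text{ greater than }2^{b+2}n^3N^2\alpha^{5d},\qquad d=n/m. \tag{7}
$$

We have $\log q_m=O(d\beta+b+\log p)$. Since $\omega\ge2$, a product or division of $m\times m$ matrices of degree $O(d)$ modulo $q_m$ costs

$$
\tilde O\big(m^\omega d\,(d\beta+b)\big)\subseteq\tilde O\big(n^\omega(\beta+b)\big). \tag{8}
$$

We follow the scheme of Villard (2026), in which the sequences are exact and their generators are truncated.

> **Algorithm FORWARD**
>
> *Input:* $A$, $b$, and a lucky triple $(U,V,p)$
>
> Compute $UA^kV$ for $0\le k\le5$.
>
> For $m=n/2,n/4,\dots,1$, with $d=n/m$, do
>
> - */\* The integer matrices $U_{2m}A^kV_{2m}$, $k\le2d+1$, are known \*/*
> - STEP I. Working modulo $p$, select the Krylov bases for $m$ and $m+1$.
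> - STEP II. Compute $M,\tilde M,D,X$ and $f$ modulo $q_m$.
> - STEP III. Compute the integer matrices $U_mA^kV_m$, $k\le4d+1$.
>
> *Output:* $M,\tilde M,D,X,f$ modulo $q_m$, for every level $m$.

The Krylov matrices in STEP I have dimensions $O(n)$. They are built by repeated doubling (Keller-Gehrig, 1985), so this step costs $\tilde O(n^\omega\log p)$.

In STEP II, (4) and (5) require the solution of systems with matrix $S$ or $S^T$ and $m$ right-hand sides. For $f$, let $e=\nu_{m+1}-\nu_m$. The columns of

$$
K'=[K,v_{m+1},\dots,A^{e-1}v_{m+1}]
$$

form a basis of the Krylov space of $V_{m+1}$ over both $\mathbb Q$ and $\mathbb F_p$, since in each case the quotient by the span of $K$ is cyclic of dimension $e$. If $\tilde K'$ is the row basis selected for $m+1$, then $\tilde K'K'$ is invertible modulo $p$. The coefficients of $x^e-f$ are the last $e$ entries of the solution of

$$
\tilde K'K'y=\tilde K'A^ev_{m+1}.
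$$

Apart from $E$, the data of all these systems are numbers $u_rA^kv_c$ with $r,c\le m+1\le2m$ and $k\le2d+1$, which are known. Proposition 9 in the Appendix solves the systems within the bound (8).

For STEP III, the matrix $P=GM$ is polynomial, and is determined by $M$ and the first $d+1$ terms of $G$. Expanding $PM^{-1}$ gives the required terms modulo $q_m$. Since $d\ge2$, we have $k\le4d+1<5d$, and $\|U_mA^kV_m\|\le n^2N^2\alpha^k<q_m/2$. The symmetric residues are thus the exact values, and these are the data for level $m/2$.

**Proposition 5.** *For a lucky triple, Algorithm FORWARD is correct and uses $\tilde O(n^\omega(\beta+b))$ bit operations.*

## 5. The reversed flow and lazy evaluation modulo one

We now visit the levels in increasing order. The state is a pair $(\Theta,W)$ with real coefficients, and its *value* is

$$
\Theta(A)+\Phi(W)\pmod 1,
$$

with $\Phi$ given by the sum in (2). Because $A$, $U$ and $V$ are integral, the integer parts of the coefficients have no effect on the value. When the degrees are $O(d)$, digits beyond the first $O(d\beta+b)$ fractional ones have a negligible effect. Propositions 3 and 4 halve the degrees exactly. This allows us to discard more digits, which pays for doubling the dimension of $W$.

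> **Algorithm LAZY**
>
> *Input:* $\Theta\in\mathbb R[x]$ of degree less than $2n$, and the output of FORWARD
>
> $W:=0$
>
> For $m=1,2,4,\dots,n/2$ do
>
> - STEP I\*. Border $W$ with zeros to size $m\times m$. Reduce the coefficients of $\Theta$ and $W$ modulo $1$, and round them to multiples of $1/q_m$, with errors at most $1/q_m$.
> - */\* The next two steps act on the numerators, in $\mathbb Z/q_m\mathbb Z$ \*/*
> - STEP II\*. $g:=\Theta-(\Theta\operatorname{rem}f)$; $\ \Theta:=\Theta-g$; $\ W:=W+gDX$
> - STEP III\*. Replace $W$ by its two-sided remainder.
>
> *Output:* $\Theta(A)+\Phi(W)$ modulo $1$, rounded to the nearest multiples of $2^{-b}$.

By Lemma 2 and Proposition 3, we leave level $m$ with $\deg\Theta<d$ and $\deg W<2d+2$. The parameter $d$ is halved between levels and is always at least $2$. We therefore enter every level with

$$
\deg\Theta<2d,\qquad\deg W<4d+2\le5d. \tag{9}
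$$

A congruence modulo $q_m$ between numerators is an equality modulo $1$ between fractions. Hence STEP II\* preserves the value by Proposition 4, and STEP III\* preserves it by Proposition 3. By (2), (9) and (7), STEP I\* changes each entry of the value by at most

$$
\frac1{q_m}\Big(\sum_{k<2d}\alpha^k+m^2N^2\sum_{1\le k<5d}k\,\alpha^{k-1}\Big)
\le\frac{4n^2N^2\alpha^{5d}}{q_m}<\frac{2^{-b}}n.
$$

There are $\log_2n\le n/2$ levels, so these errors sum to at most $2^{-b-1}$. The last rounding adds at most $2^{-b-1}$.

Each level uses a constant number of polynomial matrix operations in degree $O(d)$, and rounds $O(m^2d)$ numbers of $O(\log q_m)$ bits. Its cost is bounded by (8). At the end $\deg\Theta<2$ and $\deg W<6$, so (2) gives the output with $O(1)$ matrix products modulo $q_{n/2}$.

For a random triple, we use the ranks observed modulo $p$ in place of the $\nu_m$. We stop if a system is not square and invertible modulo $p$, or if $e\notin[0,d]$. The cost bound then holds for every triple. Together with Section 2.2 and Proposition 5, this proves our main result.

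**Theorem 6.** *Fix $\gamma\ge1$. Let $A\in\mathbb Z^{n\times n}$, $b\ge1$, and let $\Theta\in\mathbb R[x]$ have degree less than $2n$, its coefficients being given modulo $1$ with $b+O(n\beta)$ fractional bits. There is a Monte Carlo algorithm that uses $\tilde O(n^\omega(\beta+b))$ bit operations and returns a matrix $Y$ such that, with probability at least $1-n^{-\gamma}$, every entry of $Y-\Theta(A)$ is within $2^{-b}$ of an integer.*

A lucky triple serves for all $\Theta$ and $b$. If all the Hankel ranks observed are equal to $n$, then the triple is known to be lucky and the output is certified.

## 6. Application to the adjoint and to matrix powers

### 6.1. Digits at a prescribed position

Let $B=\Theta(A)$ with $\Theta\in\mathbb Z[x]$. Applying Theorem 6 to $2^{-s-b}\Theta$ and multiplying the output by $2^b$ gives $\lfloor B_{ij}/2^s\rfloor$ modulo $2^b$, with an error in $\{-1,0,1\}$. It remains to find $\Theta$ for the matrices of interest.

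At level $1$, the polynomial $D$ is the annihilator of $v_1$, and has the largest possible degree $\nu_1$. It is thus the minimum polynomial $\mu$ of the bordered matrix. Its coefficients are integers bounded by $(1+\alpha)^n<q_1/2$, so FORWARD determines it exactly.

For $B=A^k$ we take $\Theta=x^k\operatorname{rem}\mu$. In Newton's interpolation formula at the roots of $\mu$, the $j$th divided difference of $x^k$ has modulus at most $\binom kj\alpha^{k-j}$. Writing $|\cdot|_1$ for the sum of the absolute values of the coefficients, we get

$$
|x^k\operatorname{rem}\mu|_1\le\sum_j\binom kj\alpha^{k-j}(1+\alpha)^j\le(3\alpha)^k. \tag{10}
$$

Binary powering therefore computes $\Theta$ in $\tilde O(n(n+k)\beta)$ operations.

For the adjoint we need the characteristic polynomial $\chi=\sum\chi_kx^k$. We deduce it from $\mu$ by a known lifting argument (see Kaltofen and Villard, 2004, Sec. 7). Write the squarefree decomposition as $\chi=\prod_j\mu_j^{\,j}$, so that $\prod_j\mu_j=\bar\mu=\mu/\gcd(\mu,\mu')$. The discriminant of $\bar\mu$ has $O(n^2\beta)$ bits. With probability $1-n^{-\gamma}$ it is not divisible by a random prime $p'>n$ of $O(\log(n\beta))$ bits.

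For such a prime, the squarefree decomposition of $\chi\bmod p'$ gives the $\mu_j$ modulo $p'$. We compute $\chi\bmod p'$ by the algorithm of Keller-Gehrig (1985). Hensel lifting of the factorization of $\bar\mu$ to $O(n\beta)$ bits then gives the $\mu_j$, hence $\chi$, in $\tilde O(n^2\beta)$ further operations. After removing the power of $x$ due to the bordering, we use

$$
(zI-A)^*=\sum_{j=0}^{n-1}z^j\sum_{k>j}\chi_kA^{k-j-1},
$$

whose constant coefficient is $(-1)^{n-1}A^*$.

### 6.2. Leading digits

To approximate an integer matrix $B=\Theta(A)$ we must first locate its leading digit. Let $\|B\|<2^h$ be a bound deduced from $\Theta$ and $\alpha$. For $s\ge0$, draw $t$ uniformly from $[0,1)$ and truncate it to $h+5$ bits. Compute $t2^{-s}B$ modulo $1$ to within $1/32$. The trial *succeeds* if some computed entry is at distance more than $1/8$ from $\mathbb Z$.

If $\|B\|\le2^{s-4}$, all these distances are at most $3/32$ and the trial fails. If $\|B\|\ge2^s$, then before truncation $t2^{-s}\|B\|$ is uniform on an interval $[0,y)$ with $y\ge1$. It is at distance at least $1/4$ from $\mathbb Z$ with probability at least $1/3$. The truncation and the evaluation each contribute an error of at most $1/32$, so in that event the trial succeeds.

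Say that $s$ *passes* if one of $O(\log(nh))$ independent trials succeeds. The value $h+4$ never passes. If $0$ does not pass we return $B=0$. Otherwise bisection finds a value $s$ that passes while $s+1$ does not. Except with probability $n^{-\gamma}$, the answer $B=0$ is right in the first case, and in the second

$$
2^{s-4}<\|B\|<2^{s+1}.
$$

The entries of $2^{-s-3}B$ then lie in $(-1/4,1/4)$. We compute them modulo $1$ to within $2^{-b-7}$, take symmetric representatives, and multiply by $2^{s+3}$. The error is at most $2^{s-4-b}<2^{-b}\|B\|$. Increasing $\gamma$ to absorb the several failure probabilities, we obtain the following.

**Theorem 7.** *Fix $\gamma\ge1$, and let $A\in\mathbb Z^{n\times n}$. Let $B$ be the adjoint $A^*$, a prescribed coefficient of $(zI-A)^*$, a power $A^k$ with $0\le k\le n^{\omega-1}$, or $\Theta(A)$ for a given $\Theta\in\mathbb Z[x]$ of degree less than $2n$ with coefficients of $O(n^{\omega-1}\beta)$ bits. Each of the following is computed by a Monte Carlo algorithm, with probability at least $1-n^{-\gamma}$, in $\tilde O(n^\omega(\beta+b))$ bit operations:*

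1. *for a prescribed $s\ge0$, all the $\lfloor B_{ij}/2^s\rfloor$ modulo $2^b$, each with an error in $\{-1,0,1\}$;*
2. *a floating point matrix $\hat B$ with $\|\hat B-B\|\le2^{-b}\|B\|$.*

Since $\chi$ gives $\det A$, the second statement also holds for $B=A^{-1}$ when $A$ is non-singular.

### 6.3. The exponential

The same approach confines the high precision needed for a matrix function to scalar polynomials. We illustrate this for $e^A$, assuming that $\beta=O(\log n)$ and $b\le n$.

Let $\sigma$ be the largest real part of an eigenvalue of $A$. For $0<t\le1$, let $\Theta_t$ be the Hermite interpolant of $e^{tx}$ at the roots of $\chi$, so that $e^A=\Theta_1(A)$. By the Hermite–Genocchi formula its divided differences have modulus at most $e^{t\sigma}$. Its value at one of the roots has modulus $e^{t\sigma}$. Hence

$$
2^{-O(n\beta)}e^{t\sigma}\le|\Theta_t|_1\le2^{O(n\beta)}e^{t\sigma}. \tag{11}
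$$

The bound (10) also holds with $\chi$ in place of $\mu$. By (10) and (11), the step $\Theta_{2t}=\Theta_t^2\operatorname{rem}\chi$ loses $O(n\beta)$ bits of normwise relative accuracy. For $t=2^{-\beta}$, the first $w$ terms of the Taylor series, reduced modulo $\chi$, give $\Theta_t$ with error at most $\sum_{k\ge w}3^k/k!$.

Taking $w=O(n\beta^2+b)$ and $O(w\beta)$-bit arithmetic, then squaring $\beta$ times, we obtain $\Theta_1$ to $b+O(n\beta)$ bits in $\tilde O(n^2)$ operations. This accuracy suffices by (11), since $\|e^A\|\ge e^\sigma/n$. Up to a power of two, the approximation is an integer polynomial with $O(n\beta)$-bit coefficients, to which Theorem 7 applies.

**Corollary 8.** *If $A\in\mathbb Z^{n\times n}$, $\|A\|\le n^{O(1)}$ and $1\le b\le n$, then a Monte Carlo algorithm computes $e^A$ with normwise relative error $2^{-b}$ in $\tilde O(n^\omega b)$ bit operations.*

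## 7. Concluding remarks

Lazy evaluation has an integer counterpart, which gives access to any slice of the adjoint or of $A^n$ in matrix multiplication time. Two restrictions remain.

First, the algorithm is Monte Carlo. For a derogatory matrix we do not know how to certify, at the same cost, that the ranks seen modulo $p$ are the true ones.

Second, the digits are known only up to a carry, and removing it would solve a problem of a different kind. Exact digits at a high position give the signs of all the entries. Let $\Lambda=\operatorname{diag}(1,\dots,n)$, and let $P$ and $Q$ have entries in $\{0,\pm1\}$. Then $P\Lambda^kQ$ is a block of the $(k+2)$th power of a $3n\times3n$ block triangular matrix. For $k\ge n\ln n$, its $(i,j)$ entry has the sign of $P_{il}Q_{lj}$ for the largest $l$ at which this product is nonzero. Encoding the bits of $l$ in the signs would give the maximum witnesses of a Boolean matrix product (see Czumaj et al., 2007), for which we know no $\tilde O(n^\omega)$ algorithm.

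## Appendix: Hankel systems with unequal block lengths

We consider a square matrix $S$ of dimension at most $n$, invertible modulo $p$, with entries $S_{(r,i),(c,j)}=(H_{i+j})_{rc}$. The $H_k$ are $m'\times m'$ integer matrices with $m'\le m+1$. The indices satisfy $i<\tilde\kappa_r\le d+1$ and $j<\kappa_c\le d+1$, with $md=n$. The transpose of $S$ has the same form. As $S$ is a submatrix of a block Hankel matrix, multiplying it by $m'$ vectors takes one polynomial matrix product.

We first represent $T=S^{-1}\bmod p$ using displacement rank (Kailath et al., 1979). Let $J$ map the basis vector of column index $(c,j)$ to that of $(c,j+1)$, or to zero if $j+1=\kappa_c$. Define $\tilde J$ similarly for the row indices. The matrices $SJ$ and $\tilde J^TS$ agree outside at most $m'$ rows and $m'$ columns. Hence

$$
JT-T\tilde J^T=T(SJ-\tilde J^TS)T
$$

has rank at most $2m'$.

Let $T(x,y)$ be the $m'\times m'$ matrix with entries $\sum_{i,j}T_{(c,j),(r,i)}x^jy^i$. The coefficient matrix of $(x-y)T(x,y)$ is $JT-T\tilde J^T$, bordered by the $m'$ rows $(c,\kappa_c)$ and the $m'$ columns $(r,\tilde\kappa_r)$. Its rank is at most $4m'$, and a rank factorization gives

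$$
(x-y)T(x,y)=P(x)Q(y),
$$

with $P$ of size $m'\times4m'$ and $Q$ of size $4m'\times m'$, both of degree at most $d+1$. We compute $T$, $P$ and $Q$ by dense linear algebra in $\tilde O(n^\omega\log p)$ operations.

Encode a right-hand side $F$ as $F(y)=\sum_iF_iy^{-i-1}$, where $F_i$ collects the rows $(r,i)$, padded with zeros. The rows of $TF$ are the coefficients of $\operatorname{Res}_yT(x,y)F(y)$. Expanding $(x-y)^{-1}=\sum_ky^kx^{-k-1}$ gives

$$
\operatorname{Res}_yT(x,y)F(y)=P(x)\,[Q(x)F(x)]_-,
$$

where $[\cdot]_-$ keeps the negative powers. A system with $m'$ right-hand sides is therefore solved modulo $p$ in $\tilde O(m^\omega d\log p)$ operations.

For the modulus $p^\ell$ we lift by divide and conquer, as Villard (2026) does for power series. With $\ell'=\lceil\ell/2\rceil$, solve $SY'=F$ modulo $p^{\ell'}$, then $SY''=(F-SY')/p^{\ell'}$ modulo $p^{\ell-\ell'}$, and return $Y'+p^{\ell'}Y''$. Each call receives the $H_k$ reduced to its own precision. The recursion has depth $O(\log\ell)$, and the precisions at each depth sum to at most $\ell$.

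**Proposition 9.** *Let $q$ be a power of $p$. Given the $H_k$ modulo $q$, a system with matrix $S$ and at most $m'$ right-hand sides is solved modulo $q$ in $\tilde O(n^\omega\log p+m^\omega d\log q)$ bit operations.*
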